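\documentclass[preprint,onecolumn,number]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\kk}{{\mathfrak K}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\Db}{\overline{\mathcal D}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Hyper-Regularity Criterion for\\
$\pi$-Flat Outputs $y=Px$ of Linear Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns a criterion of Cazaurang, L\'evine and Morio for linear
time-varying delay systems $Ax=Bu$ with meromorphic coefficients: there is a
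$\pi$-flat output $y=Px$, with as many components as $u$, if and only if $B$
and the matrix $F$ obtained by eliminating $u$ are hyper-regular. We derive the
criterion, and the formulas for $\pi$ and the defining operators, from one
block triangular factorization of the system matrix bordered by $P$. Apart from
clearing denominators, the proof needs only the fact that a one-sided inverse
of a square matrix is two-sided. It uses no Smith-Jacobson form, no row-reduced
matrices and no torsion argument. The form $y=Px$, with derivatives allowed in
$P$, is essential: examples show that the criterion fails if the output may
involve $u$, or if it may not involve derivatives of $x$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A control system is flat when its variables can be recovered, without
integration, from an output whose components satisfy no relation \cite{FLMR}.
For a linear system, such an output is a basis of the system module of
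\cite{Fliess}. In the presence of a delay operator $\delta$, one also allows
division by a polynomial $\pi$ in $\delta$, which leads to the notion of
$\pi$-freeness, or $\pi$-flatness \cite{Mounier}.

Extending the polynomial matrix approach of \cite{LN}, Cazaurang, L\'evine and
Morio \cite[Theorem~2]{CLM} characterize the $\pi$-flatness of a time-varying
delay system $Ax=Bu$ by the \emph{hyper-regularity} of $B$ and of the matrix
$F$ of the implicit system $Fx=0$. They also give formulas for $\pi$ and for
operators $P,Q,R$ such that $y=Px$, $x=Qy$ and $u=Ry$. Their argument uses
Smith-Jacobson decompositions of $B$, $F$ and $Q$, an equivalence between the
explicit and implicit systems, and a torsion argument for each of $B$ and $F$.

The closest later work, and the simplest treatment known to us, is by
Antritter, Cazaurang, L\'evine and Middeke \cite{ACLM}. It separates outputs
that may involve $u$ from those that do not, called there $\pi$-$0$-flat. The
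former exist exactly when $(A,-B)$, assumed of full row rank, is hyper-regular
\cite[Theorem~1]{ACLM}. The proof uses the splitting lemma, the theory of
row-reduced matrices and, to pass from freeness to hyper-regularity, the
Smith-Jacobson form. The latter are treated in a second stage
\cite[Section~4.3]{ACLM}. The same two stages appear for fractional systems in
\cite{VMLO}, where the second one takes the hyper-regularity of $B$ as a
hypothesis.

Our starting point is the familiar idea that a flat output completes the matrix
of the system to a unimodular matrix. The completed matrix is Rosenbrock's
system matrix \cite{Rosenbrock}. The idea appears in \cite{FKFR} under the name
of unimodular completion, it underlies the construction of $P$ in \cite{ACLM},
and a related test for time-invariant state-space systems is given in
\cite{YPF}. What we add is the observation that, for $y=Px$, the elimination of
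$u$ makes this matrix block triangular with two \emph{square} diagonal blocks,
one for $B$ and one for $F$. Both hyper-regularity conditions are then read off
the diagonal. Inverting the same triangular matrix gives $Q$, $R$ and the
freeness of the module once $\pi$ alone is inverted. No normal form, structure
theorem for modules or rank hypothesis is needed.

One point about the statement must be made at the outset. The definitions of a
$\pi$-flat output in \cite{CLM} are not all equivalent. Its Theorem~2 and its
algorithm deal with outputs $y=Px$, as in its Definition~3, and for these we
prove the theorem in full. With the other definitions the theorem is false as
printed. If $y$ may involve $u$, hyper-regularity of $B$ is not necessary; we
prove that every other assertion remains true for such outputs with as many
components as $u$. If moreover derivatives of $x$ are excluded from $y$, as in
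\cite[Definition~2]{CLM}, sufficiency fails too.

Section~\ref{statement-sec} sets up the framework, and Section~\ref{main-sec}
contains the theorem and its proof. Section~\ref{ex-sec} gives an illustration
and the two counterexamples.

\section{Problem Statement}\label{statement-sec}

Let $\kk$ be the field of meromorphic functions on the real line, let
$\partial=\frac{d}{dt}$, and let $\delta f(t)=f(t-\tau)$ with $\tau>0$. Denote
by $\DD=\kk[\delta,\partial]$ the ring of polynomials in these operators, in
which
\[
\partial\alpha=\alpha\partial+\dot\alpha,\qquad
\delta\alpha=\alpha(t-\tau)\delta,\qquad
\partial\delta=\delta\partial\qquad(\alpha\in\kk).
\]
The system under study, with pseudo-state $x$ and input $u$, is
\begin{equation}\label{sys}
Ax=Bu,\qquad A\in\DD^{n\times n},\quad B\in\DD^{n\times m},\quad m\le n.
\end{equation}

\begin{ex}[{\cite[Example~1]{CLM}}]\label{intro-ex}
For $0\neq k\in\kk$, the equations
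$\dot x_1(t)=k(t)(x_2(t-\tau)-x_2(t-2\tau))$ and $\dot x_2(t)=u(t-\tau)$
correspond to
\[
A=\mat{\partial&-a\\0&\partial},\qquad B=\mat{0\\\delta},\qquad
a=k(\delta-\delta^2).
\]
\end{ex}

\subsection{Algebraic Framework}

\subsubsection{Fractions, System Module}

We use Ore's construction of fractions \cite{Ore} (see also \cite{MR}). A ring
of polynomials in one indeterminate over a skew field, twisted by an
automorphism or by a derivation, is a domain with left and right Euclidean
division. Finitely many nonzero elements of it have a nonzero common left
multiple, and it lies in a skew field of fractions $a^{-1}b$. Applied to
$\kk[\delta]$, this defines the skew field $\kk(\delta)$, and with it the ring
\[
\Db=\kk(\delta)[\partial]\supset\DD
\]
over which the criterion is stated. A \emph{denominator} of a matrix $X$ over
$\Db$ is a nonzero $\pi\in\kk[\delta]$ such that $\pi X$ has entries in $\DD$.
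Its nonzero left multiples in $\kk[\delta]$ are again denominators of $X$.

\begin{lem}\label{basic-lem}
(i) Finitely many matrices over $\Db$ have a common denominator.

(ii) If $X$ and $Y$ are square matrices over $\Db$ and $XY=I$, then $YX=I$.
\end{lem}

\begin{proof}
(i) Write each entry as $\sum_j a_j^{-1}b_j\partial^j$ with
$a_j,b_j\in\kk[\delta]$, and take a common left multiple of all the $a_j$.
(ii) This holds over any skew field, by linear algebra, and $\Db$ lies in its
skew field of fractions. (The Appendix has a direct proof.)
\end{proof}

For $0\ne\pi\in\kk[\delta]$, let $\DD_\pi=\kk[\delta,\pi^{-1},\partial]$ be the
subring of $\Db$ generated by $\DD$ and $\pi^{-1}$. We define it in this way
because the powers of $\pi$ need not form an Ore set \cite[Example~4]{ACLM}.
The operators $P,Q,R$ constructed below will nevertheless have the form
$\pi^{-1}X$ with $X$ over $\DD$, as in \cite{CLM}.

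For a ring $\EE$ with $\DD\subseteq\EE\subseteq\Db$, the \emph{system module}
over $\EE$ is the left module
\[
\Lambda_\EE=\EE^{1\times(m+n)}\big/\,\EE^{1\times n}(-B,\ A)
\;\cong\;\EE\otimes_\DD\Lambda_\DD .
\]
The components of $u$ and $x$ are the classes of the standard basis vectors.

\subsubsection{Hyper-regularity, Elimination of the Input}

A square matrix is \emph{unimodular} if it is invertible over $\Db$.

\begin{defn}[Hyper-regularity \cite{CLM}]
A $p\times q$ matrix $X$ over $\Db$ is \emph{hyper-regular} if there are
unimodular $U,V$ such that $UXV$ equals $(I_p,\,0)$ when $p\le q$, and
$\binom{I_q}{0}$ when $p\ge q$. A matrix with no rows is hyper-regular.
\end{defn}

To define $F$, fix unimodular matrices $M$ and $N$ such that the last $n-m$
rows of $MBN$ vanish, and write
\begin{equation}\label{elim}
MBN=\mat{\Delta\\0},\qquad M=\mat{M_1\\M_2},\qquad F=M_2A,
\end{equation}
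where $\Delta$ is $m\times m$ and $M_1$ has $m$ rows. In \cite{CLM}, $M$ and
$N$ come from a Smith-Jacobson decomposition of $B$. That choice is allowed
here, but $\Delta$ need not be diagonal, so Euclid's algorithm on the rows of
$B$ is enough (see the Appendix).

\subsection{Differential $\pi$-Flatness}

\begin{defn}[$\pi$-flat output \cite{Mounier,CLM}]\label{flat-def}
Let $P\in\DD_\pi^{m\times n}$ and $P'\in\DD_\pi^{m\times m}$. We call
$y=Px+P'u$ a \emph{$\pi$-flat output} of (\ref{sys}) if its $m$ components form
a basis of $\Lambda_{\DD_\pi}$. That is, they are independent over $\DD_\pi$,
and $x=Qy$, $u=Ry$ for some matrices $Q,R$ over $\DD_\pi$.
\end{defn}

The main theorem concerns the case $P'=0$. In all cases, the system and the
output equation together read
\begin{equation}\label{sigma}
\Sigma\mat{u\\x}=\mat{0\\y},\qquad \Sigma=\mat{-B&A\\P'&P},
\end{equation}
and $\Sigma$ is square, of size $n+m$.

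\begin{prop}\label{test-prop}
Let $\EE$ be a ring with $\DD\subseteq\EE\subseteq\Db$ that contains the
entries of $P$ and $P'$. The following are equivalent:
(a)~the components of $y$ generate $\Lambda_\EE$;
(b)~$\Sigma$ is invertible over $\EE$;
(c)~the components of $y$ form a basis of $\Lambda_\EE$.
\end{prop}

\begin{proof}
The module $\Lambda_\EE$ is the quotient of $\EE^{1\times(m+n)}$ by the span of
the first $n$ rows of $\Sigma$, and the components of $y$ are the classes of
the last $m$ rows. If (a) holds, the rows of $\Sigma$ therefore generate
$\EE^{1\times(m+n)}$. So $\Sigma$ has a left inverse over $\EE$, and (b)
follows from Lemma~\ref{basic-lem}(ii). If (b) holds, the rows of $\Sigma$ are
a basis of $\EE^{1\times(m+n)}$, which gives (c). Finally, (c) implies (a).
\end{proof}

\section{Main Result}\label{main-sec}

We now state and prove \cite[Theorem~2]{CLM}, with the form of the output made
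explicit.

\begin{thm}\label{main-thm}
System (\ref{sys}) has a $\pi$-flat output of the form $y=Px$, for some nonzero
$\pi\in\kk[\delta]$, if and only if $B$ and $F$ are hyper-regular. In that case
the following steps can be carried out.
\begin{itemize}
\item[\bf 0.] Take (\ref{elim}) with $\Delta=I_m$, unimodular $U,\wt Q$ with
$UF\wt Q=(I_{n-m},\,0)$, and a common denominator $\bar\pi$ of $M,N,U,\wt Q$.
\item[\bf 1.] Set $Q=\wt Q\binom{0}{I_m}$, of which $\bar\pi$ is a denominator.
\item[\bf 2.] Set $R=NM_1AQ$, and take a denominator $\pi_R$ of $R$.
\item[\bf 3.] Take unimodular $\wt P,W$ with $\wt PQW=\binom{I_m}{0}$, set
$P=W(I_m,\,0)\wt P$, and take a denominator $\pi_P$ of $P$.
\end{itemize}
Whatever the choices made, let $\pi$ be a nonzero common left multiple of
$\bar\pi,\pi_P,\pi_R$ in $\kk[\delta]$, for instance the least one. Then $\pi$
is a denominator of $P$, $Q$ and $R$, and $y=Px$ is a $\pi$-flat output with
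$x=Qy$ and $u=Ry$.
\end{thm}

\begin{proof}
For $P'=0$ and any $m\times n$ matrix $P$, (\ref{elim}) gives
\begin{equation}\label{key}
\mat{M&0\\0&I_m}\Sigma\mat{N&0\\0&I_n}=\mat{-\Delta&M_1A\\0&C},
\qquad C=\mat{F\\P}.
\end{equation}
The diagonal blocks on the right are square, of sizes $m$ and $n$.

\emph{Necessity.} If $y=Px$ is a $\pi$-flat output, the right-hand side of
(\ref{key}) is unimodular by Proposition~\ref{test-prop}. The upper left block
of its inverse is a left inverse of $-\Delta$, and the lower right block is a
right inverse of $C$. By Lemma~\ref{basic-lem}(ii), $\Delta$ and $C$ are
unimodular. Hence $B$ and $F$ are hyper-regular, since
\[
MB(N\Delta^{-1})=\mat{I_m\\0},\qquad FC^{-1}=(I_{n-m},\,0).
\]

\emph{Sufficiency.} Let $B$ and $F$ be hyper-regular. Then $B$ has a left
inverse, hence so do $MBN$ and $\Delta$. Thus $\Delta$ is unimodular, and
replacing $N$ by $N\Delta^{-1}$ gives $\Delta=I_m$ without changing $F$. In
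step~3 one can take $W=I_m$ and obtain $\wt P$ by moving the last $m$ rows of
$\wt Q^{-1}$ to the top. Denominators exist by Lemma~\ref{basic-lem}(i). So all
the steps can be carried out.

Now fix any choices, and put $Z=\wt Q\binom{U}{0}$. Since $\pi$ is a
denominator of $M,N,U,\wt Q,P,Q,R$, these matrices and $Z$ have entries in
$\DD_\pi$. From $F\wt Q=(U^{-1},\,0)$ we get $FZ=I$ and $FQ=0$, while step~3
gives $PQ=WW^{-1}=I$. These three identities yield
\[
C\,(Z-QPZ,\ Q)=I_n .
\]
By Lemma~\ref{basic-lem}(ii), $C^{-1}=(Z-QPZ,\ Q)$, and inverting (\ref{key})
gives
\[
\Sigma^{-1}=\mat{N&0\\0&I_n}\mat{-I_m&M_1AC^{-1}\\0&C^{-1}}\mat{M&0\\0&I_m}.
\]
This matrix has entries in $\DD_\pi$, so $y=Px$ is a $\pi$-flat output by
Proposition~\ref{test-prop}. Its last $m$ columns are
$\binom{NM_1AQ}{Q}=\binom{R}{Q}$, so (\ref{sigma}) gives $u=Ry$ and $x=Qy$.
\end{proof}

\begin{rem}
The criterion does not depend on our convention for $\DD_\pi$. By
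Proposition~\ref{test-prop} with $\EE=\Db$, the proof of necessity applies as
soon as $y=Px$ generates $\Lambda_{\Db}$. In the other direction, the output
constructed is a basis of $\Lambda_\EE$ for every ring $\EE$ between $\DD_\pi$
and $\Db$.
\end{rem}

\begin{rem}
The extensions mentioned in \cite{CLM} have the same proof. For several
independent delays, $\kk[\delta_1,\dots,\delta_s]$ is a Noetherian domain, and
so has common left multiples and a skew field of fractions
\cite[Chapters~1 and~2]{MR}. Nothing else about $\kk[\delta]$ was used. Without
delays, take $\DD=\Db=\kk[\partial]$ and $\pi=1$.
\end{rem}

We end this section with outputs that involve the input. The equivalence in the
next statement is the module version of \cite[Theorem~1]{ACLM}. It is not used
in the proof of Theorem~\ref{main-thm}.

\begin{prop}\label{input-prop}
System (\ref{sys}) has a $\pi$-flat output $y=Px+P'u$, for some nonzero
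$\pi\in\kk[\delta]$, if and only if $(-B,\ A)$ is hyper-regular. In that case
$F$ is hyper-regular.
\end{prop}

\begin{proof}
If $y$ is a $\pi$-flat output, Proposition~\ref{test-prop} gives
$(-B,\ A)\Sigma^{-1}=(I_n,\,0)$. Conversely, let $U(-B,\ A)V=(I_n,\,0)$ with
$U,V$ unimodular, and let $(P',\,P)$ consist of the last $m$ rows of $V^{-1}$.
Then $\Sigma V=\operatorname{diag}(U^{-1},I_m)$, so $\Sigma$ is unimodular.
Apply Proposition~\ref{test-prop} over $\DD_\pi$, with $\pi$ a common
denominator of $\Sigma$ and $\Sigma^{-1}$.

In that case $(0,\ F)=M_2(-B,\ A)$ is a product of right invertible matrices,
so $F$ has a right inverse. By the Appendix, $FV'=(\Delta',\,0)$ with $V'$
unimodular and $\Delta'$ square. Then $\Delta'$ has a right inverse, hence is
unimodular, and $F$ is hyper-regular.
\end{proof}

Thus, when $P'\neq0$ is allowed, the sufficiency and the construction in
Theorem~\ref{main-thm} hold a fortiori, and the condition on $F$ is still
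necessary. Only the necessity of the condition on $B$ is lost.

\section{Examples}\label{ex-sec}

\subsection{Back to the Introductory Example}

In Example~\ref{intro-ex}, take $y=x_1$. Then
\[
\Sigma=\mat{0&\partial&-a\\-\delta&0&\partial\\0&1&0},\qquad
\Sigma^{-1}=\mat{-\delta^{-1}\partial a^{-1}&-\delta^{-1}&
\delta^{-1}\partial a^{-1}\partial\\0&0&1\\-a^{-1}&0&a^{-1}\partial}.
\]
Since $a^{-1}=(\delta-\delta^2)^{-1}k^{-1}$ and $\partial$ commutes with
$\delta$, the polynomial $\pi=\delta^2(1-\delta)$ is a denominator of
$\Sigma^{-1}$. So $x_1$ is a $\pi$-flat output. The last column gives
$u=\delta^{-1}\partial a^{-1}\partial y$ and $x_2=a^{-1}\partial y$, in
agreement with \cite{CLM}.

\subsection{An Output That Must Involve the Input}

Consider $x=\dot u$, so that $n=m=1$, $A=1$ and $B=\partial$. The module
$\Lambda_\DD$ is free with basis $y=u$. The system is therefore $\pi$-flat with
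$\pi=1$, both in the sense of \cite[Section~2.1.1]{CLM} and in that of
\cite[Definition~2]{CLM}. However, $B$ has degree one in $\partial$, so it is
not invertible over $\Db$ and not hyper-regular. The argument for the necessity
of this condition in \cite[Proposition~2]{CLM} treats a nonzero solution of
$\Delta v=0$ as a torsion element of the module. Here such solutions exist,
although the module is free.

\subsection{An Output That Must Involve Derivatives of the State}

Consider the system
\[
\ddot x_1=u,\qquad x_1+\ddot x_1-\dot x_2=0.
\]
Here $B=\binom10$, and $M=I_2$, $N=1$ give $F=(1+\partial^2,\ -\partial)$. For
$P=(-\partial,\ 1)$,
\[
C=\mat{1+\partial^2&-\partial\\-\partial&1},\qquad
C^{-1}=\mat{1&\partial\\\partial&1+\partial^2}.
\]
So $B$ and $F$ are hyper-regular, and $y=x_2-\dot x_1$ is a basis of
$\Lambda_\DD$, with $x_1=\partial y$, $x_2=(1+\partial^2)y$ and
$u=\partial^3y$.

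An output admitted by \cite[Definition~2]{CLM} has the form
$z=\alpha x_1+\beta x_2+pu$ with $\alpha,\beta\in\kk(\delta)$ and $p\in\Db$.
Hence $z=qy$, where
\[
q=\beta+\alpha\partial+\beta\partial^2+p\,\partial^3 .
\]
If $z$ generated $\Lambda_{\Db}$, then $q$ would have a left inverse, and so
would be nonzero of degree zero in $\partial$. But the vanishing of the terms
of positive degree forces $p=\beta=\alpha=0$, that is, $q=0$. No output of this
restricted form is therefore $\pi$-flat, whatever $\pi$.

\section{Concluding Remarks}

For outputs $y=Px$, the criterion of \cite{CLM} says that a block triangular
matrix is invertible exactly when its square diagonal blocks are. The operators
$Q$ and $R$ are read in the last columns of $\Sigma^{-1}$, and the output is
$\pi$-flat precisely when $P$ and $\Sigma^{-1}$ have entries in $\DD_\pi$. We
claim no gain in computational cost. The matrices $M$ and $\wt Q$ still have to
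be computed, for which the row and column reduction of \cite{ACLM} can be used.

\appendix
\section*{Appendix}

We record direct proofs of two standard facts, to show that neither relies on a
normal form.

\medskip\noindent\emph{Existence of (\ref{elim}).}
Suppose that the first column of $B$ has two nonzero entries $a,b$ with
$\deg a\le\deg b$, degrees being taken in $\partial$. Write $b=ca+r$ with
$\deg r<\deg a$, and subtract $c$ times the row of $a$ from the row of $b$. The
sum of $1+\deg$ over the nonzero entries of the column decreases, so after
finitely many steps at most one nonzero entry is left. Move it to the top, and
repeat on the matrix obtained by deleting the first row and column. After $m$
columns, the last $n-m$ rows are zero. All the operations are invertible, so
(\ref{elim}) holds with $N=I_m$. In the same way, column operations based on
$b=ac+r$ bring $F$ to the form $(\Delta',\,0)$ with $\Delta'$ square.

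\medskip\noindent\emph{Lemma~\ref{basic-lem}(ii) by counting dimensions.}
Let $XY=I_p$, and suppose that $I_p-YX$ has a nonzero row $w$. Then $wY=0$. The
map $(v,a)\mapsto vX+aw$ from $\Db^{1\times p}\times\Db$ to $\Db^{1\times p}$
is injective, because $(vX+aw)Y=v$ and $\Db$ is a domain. It is left
$\kk(\delta)$-linear and raises degrees by at most a constant $c$. Restricting
it to elements of degree less than $d$ gives $(p+1)d\le p(d+c)$, which is false
for $d>pc$.

\end{document}
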